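# A Short Proof of Fixed-Time Consensus for Controllable Linear Agents Over Directed Graphs With a Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of a theorem of Zhao, Liu and Chen. The theorem states that their sampled protocol brings identical controllable linear agents to consensus at any pre-assigned time, over any fixed directed graph with a spanning tree. The proof estimates the inputs instead of the trajectories between samples. Convexity and an integration by parts show that the inputs tend to zero, and consensus then follows from continuity of the states. No spectral theory of graphs or stochastic matrices is used, and no power series or determinant is expanded. The formation result for spacecraft obeying Hill's equations is recovered as a consequence.

**Index Terms.** Fixed-time consensus, linear multi-agent system, directed spanning tree, sampled data, controllability Gramian.

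## I. Introduction

In a consensus problem, agents must agree on a common state although each of them sees only its neighbors. The problem underlies many coordination tasks, including formation flying. The classical linear protocols reach agreement asymptotically [1], [2], whereas a task with a deadline requires exact agreement at a time chosen beforehand.

Finite-time consensus was studied in [3], and settling times bounded independently of the initial states were obtained in works such as [4]. Motion planning was applied to formation control in [5]. Zhao, Liu and Chen [6] then proved consensus at a pre-assigned time for any controllable linear dynamics and any directed graph with a spanning tree. A journal version is [7], and a companion paper [8] treats double integrators by the same method. Later designs use different protocols, based for example on time-varying gains [9] or on minimum-energy tracking over acyclic graphs [10]. The only proof of the theorem of [6] that I have seen is the one given there; I have not had access to the full text of [7].

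That proof has four technical parts. It derives agreement at the sampling instants from two quoted results, on Laplacian eigenvalues and on powers of stochastic matrices. It argues from a matrix power series that the gain exists. It bounds the gain through an adjugate and the expansion of a determinant. It then estimates the difference of two trajectories inside each sampling interval.

This note proves the same theorem, for the same protocol and hypotheses, with three simplifications. Firstly, the spectral results are replaced by a few lines showing that averaging shrinks a diameter. Secondly, the existence of the gain and its bound come together from one identity. Finally, no trajectory is estimated between samples, because bounded inputs make the states continuous at the settling time.

The tools are classical, and the contribution is the shorter proof assembled from them. Lemma 1 is the Markov–Doeblin contraction argument [11], familiar in consensus theory [12]. The trial input in Lemma 2 is the explicit steering control found in [13], [14], and the sharp cost of fast steering is due to Seidman [15]. The idea of playing a geometric rate against a polynomial one is retained from [6]. No result of these works is assumed below.

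## II. Notation and Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The letter $C$ stands for positive constants that depend only on the system matrices $A,B$ and the settling time $T_s$.

The agents are the nodes $1,\dots,N$, $N\ge2$, of a fixed directed graph $\mathcal G$ without self-loops. An edge $j\to i$ means that $i$ receives information from $j$, and $\mathcal N_i=\{j: j\to i\}$. The graph has a *spanning tree* if some node, called a root, has a directed path to every other node.

A square matrix is *stochastic* if its entries are nonnegative and each row sums to one. The graph defines the stochastic matrix $W=(w_{ij})$ with
$$
w_{ij}=\frac1{|\mathcal N_i|+1}\quad\text{if } j\in\mathcal N_i\cup\{i\},\qquad w_{ij}=0\quad\text{otherwise}.
$$

For a list of vectors $z=(z_1,\dots,z_N)$ and an $N\times N$ matrix $S=(s_{ij})$, write
$$
(Sz)_i=\sum_j s_{ij}z_j,\qquad D(z)=\max_{i,j}\|z_i-z_j\|.
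$$
If $S$ is stochastic, then $D(Sz)\le D(z)$, because $(Sz)_i-(Sz)_j=\sum_{a,b}s_{ia}s_{jb}(z_a-z_b)$ is a convex combination of differences.

## III. Fixed-Time Consensus of Linear Multi-Agent Systems Over Directed Graphs

The agents obey
$$
\dot x_i(t)=Ax_i(t)+Bu_i(t),\qquad i=1,\dots,N, \tag{1}
$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Write $x=(x_1,\dots,x_N)$. The pair $(A,B)$ is *controllable* if $[B,AB,\dots,A^{n-1}B]$ has rank $n$.

**Assumption 1.** The graph $\mathcal G$ has a spanning tree.

**Lemma 1.** *Let Assumption 1 hold, and put $\varepsilon=N^{-N}$. Then $D(W^kz)\le(1-\varepsilon)^{\lfloor k/N\rfloor}D(z)$ for all $z$ and all $k\ge0$.*

**Proof.** Every node is reached from a root $q$ in exactly $N$ steps, each of which follows an edge or stays in place. Each such step has weight at least $1/N$ in $W$, so every entry in column $q$ of $W^N$ is at least $\varepsilon$. Hence there is a stochastic matrix $S$ with
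$$
(W^Nz)_i=\varepsilon z_q+(1-\varepsilon)(Sz)_i\qquad\text{for all } i.
$$
The first term cancels in differences, so $D(W^Nz)\le(1-\varepsilon)D(z)$. Apply this $\lfloor k/N\rfloor$ times; the remaining factors $W$ do not increase $D$. ∎

**Definition 1.** A protocol solves the *fixed-time consensus problem* with settling time $T_s>0$ if, for all initial states and all $i,j$, one has $\|x_i(t)-x_j(t)\|\to0$ as $t\to T_s$, and $x_i(t)=x_j(t)$ for $t>T_s$.

The protocol of [6] samples at the instants
$$
t_0=0,\qquad t_{k+1}=t_k+h_k,\qquad h_k=\frac{6T_s}{\pi^2(k+1)^2},
$$
which increase to $T_s$. For $t_k\le t<t_{k+1}$, it applies
$$
u_i(t)=-\frac{1}{|\mathcal N_i|+1}B^Te^{-A^T(t-t_k)}\Phi(h_k)^{-1}e^{Ah_k}\sum_{j\in\mathcal N_i}\big(x_i(t_k)-x_j(t_k)\big), \tag{2}
$$
where $\Phi(h)$ is the upper right $n\times n$ block of $e^{Mh}$, with
$$
M=\begin{pmatrix}A&BB^T\\0&-A^T\end{pmatrix}.
$$
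The sampling instants and neighbor sets are those used in the proof in [6] and defined in [8]. Formula (2) prescribes nothing for $t\ge T_s$, and there we set $u_i=0$.

The lower right block of $e^{Mh}$ is $e^{-A^Th}$, so $\Phi'=A\Phi+BB^Te^{-A^Th}$ and $\Phi(0)=0$. Solving this equation gives the familiar identity [16]
$$
\Phi(h)=e^{Ah}G(h),\qquad G(h)=\int_0^he^{-As}BB^Te^{-A^Ts}\,ds. \tag{3}
$$
The next lemma therefore shows both that (2) is well defined and that its gain grows at most polynomially in $k$.

**Lemma 2.** *If $(A,B)$ is controllable and $0<h\le T_s$, then $G(h)$ is invertible and $\|G(h)^{-1}\|\le Ch^{1-2n}$.*

**Proof.** By the rank condition, there are matrices $K_0,\dots,K_{n-1}$ with $\sum_l A^lBK_l=I$. Let $\psi(\sigma)$ be the multiple of $\sigma^n(1-\sigma)^n$ whose integral over $[0,1]$ is one. For a unit vector $v$ and $0\le s\le h$, put
$$
\varphi(s)=h^{-1}\psi(s/h)\,e^{As}v,\qquad g(s)=\sum_{l=0}^{n-1}K_l\,\varphi^{(l)}(s).
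$$
The product rule and $h\le T_s$ give $\|g(s)\|\le Ch^{-n}$. Since $\varphi,\dots,\varphi^{(n-1)}$ vanish at $0$ and $h$, integrating the $l$th term by parts $l$ times gives
$$
\int_0^he^{-As}Bg(s)\,ds=\int_0^he^{-As}\Big(\sum_lA^lBK_l\Big)\varphi(s)\,ds=v.
$$
Multiply by $v^T$ and apply the Cauchy–Schwarz inequality:
$$
1\le v^TG(h)v\int_0^h\|g(s)\|^2ds\le Ch^{1-2n}\,v^TG(h)v\le Ch^{1-2n}\|G(h)v\|.
$$
As $v$ is an arbitrary unit vector, both claims follow. ∎

**Remark 1.** The invertibility argument in [6, Lemma 3] differentiates a relation $\alpha^T\Phi(h)=0$ in $h$, although singularity supplies that relation at only one value of $h$. Lemma 2 avoids this step.

The main result can now be proved. Its first assertion is [6, Theorem 1].

**Theorem 1.** *Let Assumption 1 hold and let $(A,B)$ be controllable. For every $T_s>0$, protocol (2), with $u_i=0$ from time $T_s$ on, solves the fixed-time consensus problem for (1) with settling time $T_s$. Moreover, $u_i(t)\to0$ as $t\to T_s$.*

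**Proof.** By (3), the protocol reads
$$
u_i(t_k+s)=B^Te^{-A^Ts}G(h_k)^{-1}d_{ik},\qquad d_{ik}=\sum_jw_{ij}\big(x_j(t_k)-x_i(t_k)\big), \tag{4}
$$
for $0\le s<h_k$. Variation of constants and the definition of $G$ give
$$
x_i(t_{k+1})=e^{Ah_k}\big(x_i(t_k)+d_{ik}\big)=e^{Ah_k}\big(Wx(t_k)\big)_i,
$$
and hence
$$
x_i(t_k)=e^{At_k}\big(W^kx(0)\big)_i. \tag{5}
$$
Since $t_k\le T_s$, Lemma 1 yields
$$
\|d_{ik}\|\le D(x(t_k))\le C(1-\varepsilon)^{\lfloor k/N\rfloor}D(x(0)). \tag{6}
$$
Inserting (6) and Lemma 2 into (4), we obtain
$$
\sup_{t_k\le t<t_{k+1}}\|u_i(t)\|\le C(k+1)^{4n-2}(1-\varepsilon)^{\lfloor k/N\rfloor}D(x(0))\longrightarrow0\qquad(k\to\infty).
$$

In particular, each $u_i$ is bounded, so the solution
$$
x_i(t)=e^{At}\Big(x_i(0)+\int_0^te^{-As}Bu_i(s)\,ds\Big)
$$
is defined and continuous on all of $[0,\infty)$. By continuity and (6),
$$
\lim_{t\to T_s}D(x(t))=D(x(T_s))=\lim_{k\to\infty}D(x(t_k))=0.
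$$
After $T_s$, all agents solve $\dot x_i=Ax_i$ from the same state, so they remain equal. ∎

**Remark 2.** The consensus trajectory identified in [6] is also recovered. The convex hulls of the rows of $W^k$ are nested, and their diameters tend to zero by Lemma 1 applied to the rows of the identity matrix. The rows therefore converge to a single probability vector $\xi^T$. By (5), $x_i(t)=e^{At}\sum_j\xi_jx_j(0)$ for $t\ge T_s$.

**Remark 3.** Agreement along the samples does not by itself imply the theorem, so the comparison of rates cannot simply be omitted. Take two double integrators with the single edge $1\to2$, with $x_1(0)=0$ and $x_2(0)=(1,0)^T$, and change the schedule to $h_k=2^{-k-1}T_s$. Then $x_1\equiv0$, and (5) gives $x_2(t_k)=(2^{-k},0)^T\to0$. However, the mean velocity of agent 2 on every sampling interval is $-1/T_s$. Thus $x_2(t)-x_1(t)$ does not tend to zero as $t\to T_s$.

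## IV. Application to Spacecraft Formation Flying

Near a circular orbit of angular rate $\omega$, the relative position $r_i\in\mathbb R^3$ of spacecraft $i$ is modeled by Hill's equations
$$
\ddot r_i=A_1r_i+A_2\dot r_i+f_i, \tag{7}
$$
where $f_i$ is the commanded acceleration and
$$
A_1=\begin{pmatrix}3\omega^2&0&0\\0&0&0\\0&0&-\omega^2\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&2\omega&0\\-2\omega&0&0\\0&0&0\end{pmatrix}.
$$
Describe the desired formation by constant offsets $b_1,\dots,b_N\in\mathbb R^3$, and put
$$
x_i=\begin{pmatrix}r_i-b_i\\ \dot r_i\end{pmatrix},\qquad
A=\begin{pmatrix}0&I\\A_1&A_2\end{pmatrix},\qquad
B=\begin{pmatrix}0\\I\end{pmatrix}. \tag{8}
$$
The formation result of [6] then takes the following form.

**Theorem 2.** *Let Assumption 1 hold and let $T_s>0$. Apply $f_i=-A_1b_i+u_i$ to (7), where $u_i$ is given by (2) and (8) before $T_s$ and is zero from then on. Then, for all initial states and all $i,j$, the relations $r_i-r_j=b_i-b_j$ and $\dot r_i=\dot r_j$ hold in the limit $t\to T_s$ and for all $t\ge T_s$.*

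**Proof.** With this choice of $f_i$, the states (8) satisfy (1). The matrix
$$
[B,AB]=\begin{pmatrix}0&I\\I&A_2\end{pmatrix}
$$
is invertible, so Theorem 1 applies. ∎

## V. Conclusions

For identical controllable linear agents on a fixed directed graph with a spanning tree, the fixed-time consensus theorem of [6] follows from one bound on the inputs. Averaging makes the sampled disagreement decay geometrically, while one trial input shows that the gain exists and grows at most polynomially. The inputs therefore tend to zero, and continuity gives exact agreement at the settling time.
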